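# Random Label Noise Defeats Small-Loss Training of Linear Rankers: Lower Bounds for Reversed Partial AUC Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversed partial AUC (rpAUC) training handles contaminated labels by repeatedly discarding the instances that the current model fits worst. We show that for linear models it has no distribution-free guarantee, even on separable data with purely random noise. Fix two noise rates in $(0,1/2)$, a small $\varepsilon>0$, and a convex Lipschitz surrogate satisfying mild conditions, such as the hinge or logistic loss. Assume that at most half of each set is discarded. First, there are five points in the plane on which every model obtained by trimming and retraining from a warm start has AUC at most $\varepsilon$, as long as the fraction trimmed from the negative set is always zero or at least $\varepsilon$. Second, for every small $\gamma$ there is an instance of margin $\gamma$ on which stochastic gradient training, with Gaussian initialization and square-summable steps, ever exceeds AUC $1/2+\varepsilon$ only with probability $\exp(-\Omega(1/\gamma^2))$. This holds after any warm-up, provided that the fraction then trimmed from the negative set exceeds half of its noise rate by $\varepsilon$. The order of the exponent is optimal, because an untrained random model attains it.

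**Index Terms.** AUC optimization, label noise, sample selection, lower bounds.

## 1 Introduction

The area under the ROC curve (AUC) is the probability that a model ranks a positive instance above a negative one. It suits weak supervision well, because mixing the two classes at random changes it only by an affine map [1], [2]. In practice, however, AUC is optimized through a convex surrogate, and convex surrogates lose this invariance [3], [4].

Xie et al. [1] proposed rpAUC as a robust training objective. It drops the lowest-scored instances of the noisy positive set and the highest-scored instances of the noisy negative set. Their algorithm alternates this selection with gradient steps, and is the AUC form of the widely used *small-loss trick*. They observe gains in experiments and advise trimming generously when the noise rates are unknown. Their risk bounds, however, concern untrimmed training only.

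In this work, we ask whether a distribution-free guarantee can be added for the trimmed algorithm. We consider a favorable setting: the noise is random, the data are plentiful, and some linear model ranks perfectly. The answer is negative. Below, the loss is any admissible one (Section 3), both noise rates lie in $(0,1/2)$, and the trimming levels are at most $1/2$. We write $\alpha$ for the level on the negative set and $\eta_B$ for its noise rate. The instances depend on the loss, the noise rates and $\varepsilon$.

1. **Warm starts stay near AUC 0.** One five-point instance defeats exact retraining for every adaptive schedule with $\alpha\in\{0\}\cup[\varepsilon,1/2]$, every ridge penalty and every number of rounds (Theorem 4).
2. **Random starts stay at chance or below.** If $\alpha\ge\eta_B/2+\varepsilon$, stochastic gradient training with square-summable steps needs $\exp(\Omega(1/\gamma^2))$ Gaussian restarts to exceed AUC $1/2+\varepsilon$ at margin $\gamma$ (Theorem 5). Random search with no training needs $\exp(O(1/\gamma^2))$ (Proposition 8).
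3. **Trimming alone can cause the failure.** On a variant of the instance, untrimmed minimization gives AUC 1, while retraining at those levels from a random start stays at chance or below (Theorem 7).

Section 2 reviews earlier work and Section 3 defines the algorithms. Section 4 constructs the instance and Section 5 proves the lower bounds. Section 6 shows that the exponent is tight and that the fault lies in the selection rule. Section 7 concludes.

## 2 Related Work

The invariance of AUC under mutual contamination is due to Menon et al. [2]. Charoenphakdee et al. [3] showed that it extends to symmetric losses. Xie et al. [1] used it to unify several weakly supervised settings, and introduced rpAUC.

The closest earlier result is that of Long and Servedio [4], who showed that random classification noise defeats the minimization of a convex potential over linear classifiers. Later work examined the unhinged loss [5] and the role of the model class [6]. These results concern one fixed convex objective. Trimming changes the objective at every round, and it is designed to remove the distant mislabeled points on which the counterexample relies. Our three kinds of positive points are adapted from the "large margin", "puller" and "penalizer" points of [4]. The new ingredient is a rare negative point. Trimming deletes its correct label and keeps its wrong one, and the wrong label then holds a much larger mass of positives in the wrong place.

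Small-loss selection underlies MentorNet [7] and co-teaching [8]. The informal concern that a model confirms its own mistakes is well known, and it motivated [8]. Shen and Sanghavi [9] proved convergence of iterative trimming for generalized linear models under distributional assumptions. Gui et al. [10] gave conditions under which small losses indicate correct labels. We know of no earlier lower bound showing that iterated trimming stays at or below chance on separable data with random noise.

The learning problem itself is easy. Halfspaces can be learned under random classification noise in polynomial time [11], [12], and $\tilde O(1/(\gamma^2\varepsilon^2))$ examples suffice at margin $\gamma$ [13]. Our bounds therefore concern the method and not the problem.

## 3 Preliminary

The class distributions $p_P$ and $p_N$ live in a Euclidean unit ball, and the models are $f_w(x)=\langle w,x\rangle$. For independent $x\sim p_P$ and $x'\sim p_N$, let
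$$\mathrm{AUC}(w)=\Pr[f_w(x)>f_w(x')]+\tfrac12\Pr[f_w(x)=f_w(x')].$$
The instance has *margin* $\gamma$ if some unit vector $w^*$ satisfies $\langle w^*,x-x'\rangle\ge\gamma$ almost surely.

The noisy positive and negative sets are drawn from
$$p_A=(1-\eta_A)p_P+\eta_Ap_N,\qquad p_B=\eta_Bp_P+(1-\eta_B)p_N,$$
where $\eta_A,\eta_B\in(0,1/2)$. Put $a=1-\eta_A-\eta_B$. We write $A,B$ for the training distributions, which may be $p_A,p_B$ or their empirical versions.

**Losses.** A loss $\ell$ is *admissible* if it is convex, nonincreasing and 1-Lipschitz, tends to 0 at $+\infty$, and is differentiable at 0 with $\psi_0:=-\ell'(0)>0$. The hinge and logistic losses are admissible. By a *slope* at $z$ we mean an element of $-\partial\ell(z)\subseteq[0,1]$.

**Selection.** A model $\bar w$ selects at levels $(\alpha,\beta)$ as follows. It removes the lowest-scored mass $\beta$ from $A$ and the highest-scored mass $\alpha$ from $B$, splitting ties arbitrarily. Let $A',B'$ be the renormalized remainders, and set
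$$G(w)=\mathbb E_{x\sim A',\,x'\sim B'}\ \ell(f_w(x)-f_w(x')).$$
When $\bar w=w$, this is the rpAUC risk of [1], which we denote by $F(w)$. Throughout, $\alpha,\beta\le1/2$.

**Training.** In round $t$, the model $w_t$ selects at levels $(\alpha_t,\beta_t)$, which may depend on the data and on the past. This defines $G_t$. We consider two updates.

*Retraining.* The next model $w_{t+1}$ is any minimizer of $G_t(w)+\lambda_t\|w\|^2$ over $\|w\|\le C_t$, where $\lambda_t\ge0$ and $C_t\in(0,\infty]$ are such that a minimizer exists. Comparison with $w=0$ and the optimality conditions give
$$G_t(w_{t+1})\le\ell(0),\qquad g=\lambda w_{t+1}\ \text{ for some }\lambda\ge0,\ g\in-\partial G_t(w_{t+1}).\tag{1}$$

*Stochastic gradient training.* Here $w_{t+1}=w_t+s_t\hat g_t$, with deterministic step sizes $s_t\in[0,1]$. We require that $\|\hat g_t\|\le2$ and that the conditional mean of $\hat g_t$ given the past is some $g_t\in-\partial G_t(w_t)$. The minibatch gradients in Algorithm 1 of [1] satisfy both conditions. Let $V$ be the sum of $s_t^2$ over the minibatch rounds, so that $V=0$ for full-batch training.

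## 4 The Hard Instance

### 4.1 Construction

Fix an admissible loss, the noise rates, and $\varepsilon\in(0,1/4)$. Put $\delta=\psi_0\min(a,\eta_B)/20$. By admissibility, we can choose $h\in(0,1]$ and $H\ge3$ such that every slope $\psi$ at $z$ satisfies
$$\psi\ge\psi_0-\delta\ \text{ if }z\le3h,\qquad \psi\le\psi_0+\delta\ \text{ if }z\ge-3h,\qquad \psi\le\delta\ \text{ if }z\ge H-1.\tag{2}$$

The instance has a number of blocks $D\ge1$ and a small parameter $m\le\min(\delta,\varepsilon/9)$. In Sections 4 and 5, the constants in $O(\cdot)$ depend only on $\ell,\eta_A,\eta_B$. We take $m$ small enough for the finitely many inequalities below. Thus $m$ depends only on $\ell,\eta_A,\eta_B,\varepsilon$, and not on $D$.

Let $\kappa=m^3$, and let $u_1,v_1,\dots,u_D,v_D$ be an orthonormal basis of $\mathbb R^{2D}$. *Block* $j$ is the plane spanned by $u_j$ and $v_j$. Table 1 defines the instance $\mathcal I_D$.

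**Table 1.** The instance $\mathcal I_D$. We call $u_j,r_j,v_j$ the *rare* points.

| Point | Class | Mass within its class | Role |
|---|---|---|---|
| $o=0$ | negative | $1-m^2$ | typical negative |
| $b_j=-\kappa u_j$ | positive | $(1-2m)/D$ | typical positive |
| $u_j$ | negative | $m^2/D$ | its wrong label holds $b_j$ below $o$ |
| $r_j=(1-\kappa)u_j+\kappa v_j$ | positive | $m/D$ | pulls $u_j$ up before trimming starts |
| $v_j$ | positive | $m/D$ | keeps the scores of $r_j$ and $u_j$ close before trimming starts |

Training data $(A,B)$ are *representative* if the mass of every point is within a factor $1\pm m$ of its mass under $p_A$ and $p_B$, respectively. The population is representative. By the multiplicative Chernoff bound, samples of size at least $CD\log(2D/\zeta)$ are representative with probability at least $1-\zeta$, where $C$ depends only on $m$ and the noise rates. **In Sections 4 and 5, the data are assumed to be representative.**

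We say that $w$ *locks* block $j$ if $f_w(u_j)>0$ and $f_w(r_j)>0$.

**Lemma 1.** *The instance $\mathcal I_D$ has margin $m^6/(3\sqrt D)$. If $w$ locks at least $(1-\tau-6m)D$ blocks, where $\tau\in\{0,1/2\}$, then $\mathrm{AUC}(w)\le\tau+\varepsilon$.*

*Proof.* The vector $\sum_j(v_j-\kappa u_j/2)$ has norm at most $\frac32\sqrt D$. It gives every positive a score of at least $\kappa^2/2$ and every negative a score of at most 0. This proves the first claim.

In a locked block, $b_j$ scores strictly below $o$. Hence
$$1-\mathrm{AUC}(w)\ge(1-2m)(1-m^2)(1-\tau-6m)\ge1-\tau-9m.\qquad\blacksquare$$

### 4.2 The Gradient

Every $g\in-\partial G(w)$ has the form $\sum_{x,x'}A'(x)B'(x')\psi_{x,x'}(x-x')$, where $\psi_{x,x'}$ is a slope at $f_w(x)-f_w(x')$. Collecting terms gives $g=\sum_x\varphi(x)\,x$, where
$$\varphi(x)=A'(x)\Psi^+(x)-B'(x)\Psi^-(x),$$
$$\Psi^+(x)=\sum_{x'}B'(x')\psi_{x,x'},\qquad\Psi^-(x)=\sum_{x'}A'(x')\psi_{x',x}.$$
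Both $\Psi^\pm$ lie in $[0,1]$, and renormalization at most doubles a mass. So $|\varphi(x)|$ is at most four times the mass of $x$ in Table 1.

Since $\langle g,u_j\rangle=\varphi(u_j)+(1-\kappa)\varphi(r_j)-\kappa\varphi(b_j)$ and $\langle g,v_j\rangle=\varphi(v_j)+\kappa\varphi(r_j)$, we obtain
$$\begin{aligned}\langle g,x\rangle&=\varphi(u_j)+\varphi(r_j)+O(m^3/D)\quad\text{for }x\in\{u_j,r_j\},\\ \langle g,v_j\rangle&=\varphi(v_j)+O(m^3/D).\end{aligned}\tag{3}$$
In particular, $|\langle g,x\rangle|\le5m$ for every rare point $x$.

### 4.3 Rounds That Trim the Negative Set

The next lemma shows that trimming protects a locked block. The selecting model $\bar w$ may differ from the model $w$ being trained.

**Lemma 2.** *Let $\tau\in\{0,1/2\}$. Suppose that $\bar w$ locks at least $(1-\tau-6m)D$ blocks and selects with $\alpha\ge\tau\eta_B+\varepsilon$. Then for every $w$ and every $g\in-\partial G(w)$:*

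1. *If $\bar w$ locks block $j$ and $\min(f_w(u_j),f_w(r_j))\le h$, then $\langle g,u_j\rangle>0$ and $\langle g,r_j\rangle>0$.*
2. *If $f_{\bar w}(v_j)>0$ and $f_w(v_j)\le h$, then $\langle g,v_j\rangle>0$.*

*Proof.* A point with positive $\bar w$-score is either rare or the point $b_j$ of an unlocked block. Therefore
$$B(f_{\bar w}>0)\le\tau\eta_B+O(m)<\alpha,\qquad A(f_{\bar w}>0)\le\tau(1-\eta_A)+O(m)<\tfrac12\le1-\beta.$$
So every such point is removed entirely from $B$ and kept entirely in $A$. Moreover,
$$B'(o)\ge B(o)-\tfrac12\ge(1-2\eta_B)/4.$$

Let $x$ be a rare point with $f_{\bar w}(x)>0$. Then $\varphi(x)=A'(x)\Psi^+(x)\ge0$. If also $f_w(x)\le h$, then by (2) the pair $(x,o)$ alone gives
$$\varphi(x)\ge\frac{\eta_Am^2}{2D}\cdot\frac{1-2\eta_B}{4}\cdot\frac{\psi_0}{2}.$$
For small $m$, this exceeds the error terms in (3), and both claims follow. $\blacksquare$

### 4.4 Rounds That Keep the Negative Set

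Call $w$ *flat* if the set $\{|f_w|>h\}$ has mass at most $\delta$ under both $A'$ and $B'$.

**Lemma 3.** *Suppose that $\alpha=0$ and that any mass removed from $A$ lies on the points $b_j$.*

1. *Let $w$ be flat, $g\in-\partial G(w)$ and $x\in\{r_j,v_j\}$. If $f_w(x)\le2h$, then $\langle g,x\rangle\ge\delta m/D$. If $f_w(x)\ge H$, then $\langle g,x\rangle<0$. In addition, $f_w(r_j)\le2h$ implies $\langle g,u_j\rangle\ge\delta m/D$.*
2. *If $G(w)\le\ell(0)$, then $w$ is flat.*
3. *Every retrained model $w$ locks all blocks and satisfies $f_w(v_j)>0$ for all $j$.*

*Proof.* (1) If $f_w(x)\le2h$, then flatness and (2) give $\Psi^+(x)\ge\psi_0-2\delta$ and $\Psi^-(x)\le\psi_0+2\delta$. Hence
$$\frac{D\varphi(x)}m\ge(1-\eta_A)(1-m)(\psi_0-2\delta)-\eta_B(1+m)(\psi_0+2\delta)\ge a\psi_0-5\delta\ge15\delta.$$
If $f_w(x)\ge H$, then $\Psi^+(x)\le2\delta$ and $\Psi^-(x)\ge\psi_0-2\delta$. Hence
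$$\frac{D\varphi(x)}m\le4(1+m)\delta-\eta_B(1-m)(\psi_0-2\delta)\le7\delta-\eta_B\psi_0\le-13\delta.$$
The claims now follow from (3), since $\varphi(u_j)=O(m^2/D)$.

(2) Convexity and nonnegativity give $\ell(z)\ge\psi_0\max(-z,0)$. Each of the pairs $(u_j,o)$ and $(o,u_j)$ has mass at least $\eta_Am^2/(4D)$ under $A'\times B'$. Thus
$$\ell(0)\ge G(w)\ge\frac{\psi_0\eta_Am^2}{4D}\sum_j|f_w(u_j)|.$$
Since $b_j=-m^3u_j$, the average of $|f_w(b_j)|$ over $j$ is $O(m)$. By Markov's inequality, only an $O(m)$ fraction of these values exceed $h$. The rare points have total mass $O(m)$, and $f_w(o)=0$. So $w$ is flat.

(3) By Eq. (1) and part 2, $w$ is flat and $g=\lambda w$ with $\lambda\ge0$. Part 1 then excludes both $f_w(v_j)\le0$ and $f_w(v_j)\ge H$.

If $f_w(r_j)\le2h$, part 1 gives $\lambda f_w(r_j)>0$ and $\lambda f_w(u_j)>0$, so block $j$ is locked. Otherwise,
$$(1-\kappa)f_w(u_j)=f_w(r_j)-\kappa f_w(v_j)>2h-\kappa H>0,$$
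and the block is again locked. $\blacksquare$

## 5 Theoretical Analyses

We now derive the lower bounds. The loss, the noise rates and $\varepsilon$ remain fixed as in Section 4.1.

### 5.1 Retraining from a Warm Start

**Theorem 4 (warm start).** *Run retraining on representative data from $\mathcal I_D$, for any $D\ge1$. Let $\alpha_0=\beta_0=0$, and afterwards let $\alpha_t\in\{0\}\cup[\varepsilon,1/2]$ and $\beta_t\in[0,1/2]$. Then*
$$\mathrm{AUC}(w_t)\le\varepsilon\quad\text{for all }t\ge1.$$

*Proof.* We show by induction that $w_t$ gives every rare point a positive score. Lemma 1 with $\tau=0$ then completes the proof. The case $t=1$ is part 3 of Lemma 3.

Assume the claim for $w_t$, and suppose first that $\alpha_t=0$. The points $b_j$ are the only ones with negative scores, and their $A$-mass is at least $1-\eta_A-O(m)>1/2$. So nothing else is removed from $A$, and part 3 of Lemma 3 applies again.

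Suppose next that $\alpha_t\ge\varepsilon$. If a rare point $x$ had $f_{w_{t+1}}(x)\le0$, then Lemma 2 and Eq. (1) would give $\lambda f_{w_{t+1}}(x)=\langle g,x\rangle>0$, which is impossible. $\blacksquare$

For $D=1$, the instance consists of five points in the plane. If $\varepsilon$ is smaller than every positive level in a given finite grid, this one instance defeats all settings in the grid at once. The grid may include the true noise rates.

The case $t=1$ also shows that the excess risk bound in [1, Section 5.1] does not hold for the 0–1 risk of a hinge loss minimizer. The affine identity used there is not valid for that loss.

### 5.2 Stochastic Gradient Training

For $\gamma\le m^6/3$, put $D(\gamma)=\lfloor m^{12}/(9\gamma^2)\rfloor$. By Lemma 1, $\mathcal I_{D(\gamma)}$ has margin $\gamma$. Let $c=m^{15}/576$, which does not depend on $\gamma$.

We use the following inequality of Pinelis [14, Theorem 3.5]. If a Euclidean martingale starts at 0 and its increments have norms bounded by constants $d_t$, then
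$$\Pr\Big[\sup_t\|M_t\|\ge y\Big]\le2\exp\Big(-\frac{y^2}{2\sum_td_t^2}\Big).\tag{4}$$

**Theorem 5 (random start).** *Let $\gamma\le m^6/3$. Run stochastic gradient training on representative data from $\mathcal I_{D(\gamma)}$, starting at $w_0\sim\mathcal N(0,\rho^2I)$ with $0<\rho\le1$. Suppose that the first $T\ge0$ rounds use no trimming and that later levels are at most $1/2$. With probability at least*
$$1-4\exp\big(-c\,\gamma^{-2}\min(1,\rho^2/V)\big),$$
*both of the following hold.*

*(a) If $\alpha_t\ge\eta_B/2+\varepsilon$ for all $t\ge T$, then $\mathrm{AUC}(w_t)\le1/2+\varepsilon$ for all $t\ge0$.*

*(b) If $\sum_{t<T}s_t\ge\gamma^{-2}$ and $\alpha_t\ge\varepsilon$ for all $t\ge T$, then $\mathrm{AUC}(w_t)\le\varepsilon$ for all $t\ge T$.*

*Proof.* Write $D=D(\gamma)$, $f_t=f_{w_t}$ and $M_t=\sum_{k<t}s_k(\hat g_k-g_k)$.

*Step 1: a good event.* Consider three conditions.

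- (E1) The component of $w_0$ has norm above $\rho/m$ in at most $2mD$ blocks.
- (E2) At least $(1/2-3m)D$ blocks satisfy $f_0(u_j)\ge5m\rho$.
- (E3) The component of $M_t$ ever has norm above $m\rho$ in at most $mD$ blocks.

A block is counted in (E1) with probability $e^{-1/(2m^2)}\le m$, and in (E2) with probability at least $1/2-2m$. By Hoeffding's inequality, each of these two conditions fails with probability at most $e^{-2m^2D}$.

For (E3), freeze each block of $M_t$ at the first time its norm exceeds $m\rho$. The frozen process is a martingale. Its increments are bounded by $4s_t$ in minibatch rounds and vanish in full-batch rounds. If (E3) fails, its norm eventually exceeds $m\rho\sqrt{mD}$. By (4), this has probability at most $2\exp(-m^3\rho^2D/(32V))$.

Since $D\ge m^{12}/(18\gamma^2)$, all three conditions hold with the stated probability. Assume them from now on. Call a block *tame* if it is counted in neither (E1) nor (E3). At least $(1-3m)D$ blocks are tame.

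*Step 2: a barrier inequality.* Let $x$ be a rare point of a tame block, and let $y\in\mathbb R$ and $d_k\ge0$. Suppose that $\langle g_k,x\rangle\ge d_k$ at every time $k<t$ with $f_k(x)\le y$. Then
$$f_t(x)\ge\min\Big(f_0(x)+\sum_{k<t}s_kd_k-2m\rho,\ \ y-7m\Big).\tag{5}$$
To see this, write
$$f_t(x)-f_i(x)=\sum_{k=i}^{t-1}s_k\langle g_k,x\rangle+\langle M_t-M_i,x\rangle.$$
The last term is at most $2m\rho$ in absolute value. If $f_k(x)\le y$ for all $k<t$, take $i=0$. Otherwise, let $i$ be the last time before $t$ with $f_i(x)>y$. The term $k=i$ is then at least $-5m$, and the later terms are nonnegative. This proves (5). The same argument applies with signs reversed.

*Step 3: the warm-up.* We claim that in tame blocks,
$$|f_t(r_j)|\le2/m\quad\text{and}\quad|f_t(v_j)|\le2/m\qquad\text{for all }t\le T.$$
This holds at $t=0$. Suppose that it holds at all times $k<t$. Then in tame blocks $|f_k(u_j)|\le3/m$, and so $|f_k(b_j)|\le3m^2\le h$. The rare points and the other blocks have mass $O(m)$, so $w_k$ is flat.

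By part 1 of Lemma 3, we may apply (5) with $y=2h$, and its reversed form with $y=H$. For $x\in\{r_j,v_j\}$ this gives
$$-1/m-2m\le f_t(x)\le\max(1/m+2m,\ H+7m),$$
which proves the claim.

The claim also gives $|f_k(r_j)-f_k(u_j)|=\kappa|f_k(v_j)-f_k(u_j)|\le5m^2\le h$. So, again by Lemma 3, for a tame block, $x\in\{u_j,r_j\}$ and $k<T$,
$$f_k(x)\le h\quad\Longrightarrow\quad\langle g_k,x\rangle\ge\delta m/D.\tag{6}$$

*Step 4: proof of (a).* Let $J$ be the set of tame blocks counted in (E2), so that $|J|\ge(1/2-6m)D$. For $j\in J$ we have $f_0(u_j)\ge5m\rho$ and $f_0(r_j)\ge5m\rho-2m^2\rho\ge4m\rho$.

Suppose that all blocks of $J$ are locked at all times before $t$. Let $j\in J$, $x\in\{u_j,r_j\}$ and $k<t$. Then $f_k(x)\le h$ implies $\langle g_k,x\rangle\ge0$. For $k<T$ this is (6), and for $k\ge T$ it is Lemma 2 with $\tau=1/2$. By (5),
$$f_t(x)\ge\min(2m\rho,\ h-7m)>0.$$
So the blocks of $J$ are always locked, and Lemma 1 gives (a).

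*Step 5: proof of (b).* Now let $J$ be the set of all tame blocks. Let $t\ge T$, and suppose that these blocks are locked at all times $k$ with $T\le k<t$. By (6), and by Lemma 2 with $\tau=0$, we may apply (5) to $x\in\{u_j,r_j\}$ with $y=h$. Here $d_k=\delta m/D$ for $k<T$, and $d_k=0$ afterwards. Since
$$\sum_{k<T}s_kd_k\ge\frac{\delta m}{\gamma^2D}\ge\frac2m,$$
we get $f_t(x)\ge\min(1/m-2m,\ h-7m)>0$. So all tame blocks are locked from time $T$ on, and Lemma 1 gives (b). $\blacksquare$

Fix $\rho$ and $V<\infty$. A union bound shows that, under the conditions of (a), $\exp(\Omega(1/\gamma^2))$ restarts are needed before any iterate exceeds AUC $1/2+\varepsilon$ with constant probability. The bound covers every iterate, so early stopping on clean validation data does not help.

Co-teaching [8] tries to prevent self-confirmation by letting two models select for each other. It does not escape the trap in (b).

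**Corollary 6 (two models).** *Let two models be initialized and warmed up as in Theorem 5(b). Suppose that each is then trained on the other's selection, with levels as in (b). Then both have AUC at most $\varepsilon$ for all $t\ge T$, with at most twice the failure probability of Theorem 5.*

*Proof.* At least $(1-6m)D$ blocks are tame for both models. Lemma 2 allows $\bar w\ne w$, so the induction of Step 5 applies to both models simultaneously on these blocks. $\blacksquare$

### 5.3 Failure Caused by Trimming Alone

On $\mathcal I_D$, untrimmed minimization fails too. Let $\mathcal I'_D$ be obtained by deleting each $r_j$ and adding its mass to $b_j$. The margin bound of Lemma 1 still holds.

**Theorem 7.** *Let $\gamma\le m^6/3$ and $D=D(\gamma)$, and let the data be representative.*

*(a) On either $\mathcal I_D$ or $\mathcal I'_D$, run retraining from $w_0\sim\mathcal N(0,I)$, with $\alpha_t\in[\eta_B/2+\varepsilon,1/2]$ and $\beta_t\le1/2$ for all $t$. With probability at least $1-2e^{-c/\gamma^2}$, every iterate has AUC at most $1/2+\varepsilon$.*

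*(b) On $\mathcal I'_D$, one retraining round without trimming gives AUC 1.*

*Proof.* On $\mathcal I'_D$, call block $j$ locked if $f_w(u_j)>0$, and set $\varphi(r_j)=0$. Lemmas 1 and 2, and parts 1 and 2 of Lemma 3, then hold with the same proofs once the conditions and claims involving $r_j$ are omitted.

(a) Under (E1) and (E2), $w_0$ locks at least $(1/2-6m)D$ blocks, as in Step 4. By Lemma 2 with $\tau=1/2$ and Eq. (1), a block locked by $w_t$ is also locked by $w_{t+1}$. Now apply Lemma 1.

(b) The retrained model $w$ is flat, and $f_w(v_j)>0$ as in Lemma 3. Suppose that $f_w(u_j)\ge0$. Then $\Psi^+(u_j)\le\psi_0+2\delta$ and $\Psi^-(u_j)\ge\psi_0-2\delta$, so
$$\frac{D\varphi(u_j)}{m^2}\le\eta_A(1+m)(\psi_0+2\delta)-(1-\eta_B)(1-m)(\psi_0-2\delta)\le-15\delta.$$
By (3), $\lambda f_w(u_j)=\langle g,u_j\rangle<0$, a contradiction. Hence $f_w(u_j)<0<f_w(b_j)$ for all $j$. Every positive now scores above 0, and no negative does. $\blacksquare$

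## 6 Tightness and the Source of the Failure

The three elementary results of this section hold for every instance of margin $\gamma$. The first shows that the order of the exponent in Theorems 5 and 7 cannot be improved. It is a standard random hyperplane argument (cf. [15]).

**Proposition 8.** *Let $\varepsilon\in(0,1/4)$ and $w\sim\mathcal N(0,I)$. Then $\mathrm{AUC}(w)\ge1-\varepsilon$ with probability at least $\exp(-16\gamma^{-2}\ln(2/\varepsilon))$.*

*Proof.* Write $w=yw^*+\xi$ with $\xi\perp w^*$. Put $y_0=\sqrt{8\ln(2/\varepsilon)}/\gamma$, which is at least 2 because $\gamma\le2$.

Condition on $y\ge y_0$. For a fixed positive–negative pair, $\langle\xi,x-x'\rangle$ is a centered Gaussian of variance at most 4. So the pair is tied or misranked with probability at most $e^{-y_0^2\gamma^2/8}=\varepsilon/2$. By Markov's inequality, $\mathrm{AUC}(w)\ge1-\varepsilon$ with conditional probability at least $1/2$. Finally,
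$$\Pr[y\ge y_0]\ge e^{-(y_0+1)^2/2}/\sqrt{2\pi}\ge2e^{-2y_0^2}.\qquad\blacksquare$$

Thus, for fixed $\rho$ and $V$ in Theorem 5(a), the worst-case probability that a run contains a good model is $\exp(-\Theta(1/\gamma^2))$. The initialization alone already achieves this order.

Next, the rpAUC objective is sound at the true noise rates. What fails is the alternating search for its minimum.

**Proposition 9.** *Use the population, with $\alpha=\eta_B$ and $\beta=\eta_A$. Then $\inf_wF(w)=0$, and every $w$ satisfies*
$$1-\mathrm{AUC}(w)\le\frac2a\sqrt{F(w)/\ell(0)}.$$

*Proof.* For $y>0$, the model $yw^*$ selects $A'=p_P$ and $B'=p_N$. So $F(yw^*)\le\ell(y\gamma)\to0$ as $y\to\infty$.

Now fix $w$, and put $s=\sqrt{F(w)/\ell(0)}$. We may assume that $s<1$. For every $y$,
$$A'(f_w\le y)\,B'(f_w\ge y)\le s^2.$$
Take the largest $y$ with $A'(f_w<y)\le s$. Then $B'(f_w>y)\le s$. Let $E=\{f_w>y\}$ if $A'(f_w\le y)\le s$, and let $E=\{f_w\ge y\}$ otherwise. In both cases $A'(E^c)\le s$ and $B'(E)\le s$. Consequently,
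$$a\,(p_P(E)-p_N(E))=p_A(E)-p_B(E)\ge1-\alpha-\beta-2s=a-2s.$$
So $1-\mathrm{AUC}(w)\le p_P(E^c)+p_N(E)\le2s/a$. $\blacksquare$

Lemma 2 exploits the fact that one point can be kept in $A$ and removed from $B$. Selection by score can succeed if both sets keep the same region $W$. Define
$$g_W=\iint_{W\times W}(x-x')\,dp_A(x)\,dp_B(x').$$
A *window* of $w$ is a set $\{k\gamma/2\le f_w<(k+1)\gamma/2\}$ with $k\in\mathbb Z$. The following population procedure is in the spirit of the noise-tolerant perceptrons of [11], [12]. It does not use the noise rates.

**Proposition 10.** *Start at $w=0$. While some union $W$ of at most two windows of $w$ has $g_W\ne0$ and $\langle w,g_W\rangle\le\|g_W\|/2$, add $g_W/\|g_W\|$ to $w$. This procedure stops after at most $8/\gamma^2$ updates, with $\mathrm{AUC}(w)=1$.*

*Proof.* By antisymmetry, $g_W=a\iint_{W\times W}(x-x')\,dp_P(x)\,dp_N(x')$. With $\mu=a\,p_P(W)p_N(W)$, it follows that
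$$\gamma\mu\le\langle w^*,g_W\rangle\le\|g_W\|\le2\mu.$$
Each update therefore raises $\langle w^*,w\rangle$ by at least $\gamma/2$, and it raises $\|w\|^2$ by at most 2. After $k$ updates, $k\gamma/2\le\sqrt{2k}$, so $k\le8/\gamma^2$.

A window with positive mass from both classes satisfies $\langle w,g_W\rangle\le\gamma\mu/2\le\|g_W\|/2$, so it permits an update. At termination, each window thus carries at most one class. A positive window below a negative one would also permit an update, since their union has $\langle w,g_W\rangle\le0$. Hence the final ranking is perfect. $\blacksquare$

## 7 Conclusion and Future Work

We studied whether rpAUC training of linear models with an admissible loss can be given a distribution-free guarantee under two-sided random label noise. For the trimming levels specified in Section 5, we obtained two main results:

1. From a warm start, the AUC can remain arbitrarily close to 0 forever.
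2. From a Gaussian start, the worst-case probability of reaching a good model at margin $\gamma$ is $\exp(-\Theta(1/\gamma^2))$, the same order as for random search.

The hard instances have margins much smaller than the noise rates, and we did not optimize the constants. The results are therefore consistent with the gains reported for neural networks in [1]. They show that a proof of such gains must use further properties of the data, the model or the optimizer.

Our bounds do not cover one-sided contamination, minibatch training with a constant step size over an unbounded horizon, or random starts without a long warm-up when $\alpha<\eta_B/2+\varepsilon$. These cases remain open, as does the largest margin at which trimming can fail.
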